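# On the Number of Dual Oracle Calls per Sample in Distributed Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a network of $m$ agents that minimizes an average of expectations of smooth, strongly convex functions on $\mathbb R^n$. Each sampled function is seen only through the gradient of its own conjugate, and it can be queried at most $k$ times. We prove that the problem can be solved to arbitrary accuracy if and only if $k>n/2$. For $k\le n/2$ we construct two problems with different solutions that no adaptive algorithm can distinguish, however many samples it uses. For $k>n/2$ and $n\ge2$ we give a distributed method with error $\widetilde O((mT)^{-2/n})$ from $T$ samples per agent, and we show that this exponent is optimal for every fixed $k$.

## I. Introduction

Dual methods are a standard tool for optimization over networks [2], [3]. An agent receives a price vector and returns its best response, which is the gradient of the conjugate of its objective. The prices are adjusted until the responses agree. Dvinskikh, Gorbunov, Gasnikov, Dvurechensky and Uribe [1] analyzed such a scheme with random responses.

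Up to normalization, the problem posed in the introduction of [1] is

$$\min_{x\in\mathbb R^n} f(x):=\frac1m\sum_{i=1}^m f_i(x),\qquad f_i(x)=\mathbb E\,\tilde f_i(x,\xi).\tag{1}$$

The best response of a sampled function is

$$x_i(y,\xi)=\arg\max_x\{\langle y,x\rangle-\tilde f_i(x,\xi)\}=\nabla\varphi_i(y,\xi),\tag{2}$$

where $\varphi_i(\cdot,\xi)$ is the conjugate of $\tilde f_i(\cdot,\xi)$. The analysis in [1] uses an oracle of this form, but it assumes that the sampled *conjugates* average to the conjugate of $f_i$. This holds for the Wasserstein barycenters treated there. It generally fails for (1), because conjugation does not commute with expectation. For instance, let one agent draw $x^2/2$ or $\kappa(x-1)^2/2$ with equal probability. The solution of (1) is $\kappa/(\kappa+1)$, while averaging best responses leads to $1/2$.

In this paper we ask whether problem (1) can be solved with oracle (2) at all. If a sample can be queried indefinitely, one can invert (2) numerically and recover a stochastic primal gradient. So the question is how many times one sample has to be queried. The answer is $\lfloor n/2\rfloor+1$, for every condition number $\kappa>1$. We also find the optimal exponent of convergence above this threshold. Finally, we show that a prescribed small relative accuracy $\varepsilon$ needs $\Theta(\min\{n,\sqrt\kappa\ln(1/\varepsilon)\})$ queries per sample.

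Later work on stochastic dual oracles [4], [5] also requires the oracle to be unbiased, or nearly so, for the conjugate of the objective. The pricing algorithm of [6] queries each buyer once, but it optimizes over allocations that may differ between buyers, and this again corresponds to averaging conjugates. In zeroth-order optimization a second query per sample improves the rate [7], although one query already gives convergence. The closest lower bounds concern randomized matrix-vector algorithms [8], [9], [10]. In particular, [10] proves that a positive definite linear system needs $\Omega(\sqrt\kappa\ln(1/\varepsilon))$ products in high dimension. These bounds concern a single instance and do not prevent errors from averaging out over many samples. To our knowledge, neither the threshold nor the rate below was known.

We use several classical ideas. Hiding a perturbation behind a differential operator whose symbol vanishes on the observed frequencies comes from work on the Cramér–Wold theorem [11]. Lemma 2 is a variant of the Cayley identity for symmetric matrices [12]. Our method rests on the divergence form of the $2\times2$ minors of a Hessian [13], an infinitesimal version of Gauss's Theorema Egregium, and on the stability of Jacobians under uniform perturbations [14].

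**Notation:** We write $\|\cdot\|$ for the Euclidean and spectral norms. The closed ball with center $c$ and radius $s$ is $B_s(c)$, with $B_s=B_s(0)$, and $\omega$ is the volume of $B_1\subset\mathbb R^n$. The space of real symmetric $p\times p$ matrices is $\mathbb S^p$. Rising and falling factorials are $(s)_j$ and $s^{\underline j}$. For $0<\mu<L$ we put

$$\kappa=L/\mu,\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless a dependence is indicated.

## II. Dual approaches with sampled objectives

The agents are the vertices of a connected undirected graph $\mathcal G$. Let $\mathcal F$ be the class of $\mu$-strongly convex, $L$-smooth functions on $\mathbb R^n$ whose minimizer lies in $B_R$. We assume that $\tilde f_i(\cdot,\xi)\in\mathcal F$ and that $\tilde f_i(0,\xi)$ is integrable. The laws are otherwise arbitrary and may differ between agents.

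Each agent has $T$ independent samples, and $S=mT$. An algorithm may evaluate (2) at no more than $k\ge1$ points for each sample. The points and the order of the queries may depend measurably on random bits and on all earlier answers in the network. For the output $\hat x$, define

$$\mathcal E_k(m,T)=\inf_{\text{algorithms}}\ \sup_{\text{laws}}\ \big(\mathbb E f(\hat x)-\min f\big).$$

The substitution $\tilde f(x)\mapsto\tilde f(Rx)/(\mu R^2)$ shows that $\mathcal E_k/(\mu R^2)$ depends on $\mu,L,R$ only through $\kappa$.

### A. At Most $n/2$ Queries per Sample

**Theorem 1.** *Let $k\le n/2$. Then for all $m$ and $T$,*

$$\mathcal E_k(m,T)\ \ge\ c\,\mu R^2\,\frac{q^{4k}}{k^{18}\kappa^{8}}.$$

*The bound comes from two laws under which the output of every algorithm has the same distribution. It remains true if the oracle also returns $\varphi_i(y,\xi)$.*

The proof needs three lemmas. For $X\in\mathbb S^p$, let $\partial_X$ be the matrix of operators $\frac12(1+\delta_{ab})\,\partial/\partial X_{ab}$, and put $\mathcal D=\det\partial_X$. For every complex symmetric $\Theta$,

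$$\mathcal D\,e^{\operatorname{tr}\Theta X}=\det\Theta\cdot e^{\operatorname{tr}\Theta X}.\tag{3}$$

**Lemma 2.** *Let $\pi_\pm$ be nonzero measures on $\mathbb R^p$ such that $Z_\pm(X)=\int e^{\pm z^\top Xz}\pi_\pm(dz)$ are finite on an open set. On this set, put $M_\pm=\partial_X\ln Z_\pm$ and write $\det(\alpha M_++\beta M_-)=\sum_jc_j\alpha^j\beta^{p-j}$. Then for all real $s,t$,*

$$\mathcal D(Z_+^sZ_-^t)=Z_+^sZ_-^t\sum_{j=0}^p s^{\underline j}\,t^{\underline{p-j}}\,c_j.\tag{4}$$

*In particular, $\mathcal D\ln Z_-=(-1)^{p-1}(p-1)!\det M_-$.*

Let $\Omega=\{X\in\mathbb S^p:\|X\|<1\}$ and $w_\gamma(X)=\det(I-X^2)^\gamma\mathbf 1_\Omega(X)$. We write $\mathbb E_w$ for expectation under the density proportional to $w_2$.

**Lemma 3.** *There is a continuous function $\nu$ on $\mathbb S^p$, vanishing outside $\Omega$, such that*

$$\int\chi\,\nu\,dX=\mathbb E_w\,\mathcal D\chi\tag{5}$$

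*for every $\chi$ that is smooth near $\overline\Omega$. Moreover, $\|\nu\|_1\le Cp^{3/2}(p-1)!$.*

Taking $\chi=1$ and $\chi=\prod_aX_{aa}$ shows that $\int\nu=0$ and $\nu\ne0$. Hence $2\max\{\pm\nu,0\}/\|\nu\|_1$ are the densities of two probability laws $P_\pm$ on $\Omega$.

**Lemma 4.** *Let $p>2k$. Suppose that a deterministic strategy chooses $z^1,\dots,z^k\in\mathbb R^p$ adaptively and observes the products $Xz^j$. Then its transcript has the same law under $P_+$ and $P_-$.*

### B. More Than $n/2$ Queries per Sample

The algorithms are written in units where $\mu=R=1$. For one sample, write $g=\nabla\varphi(\cdot,\xi)$. The primal gradient at $x$ is $g^{-1}(x)$. We will approximate it by an integral involving the minors of order $n-1$ of the Jacobian of $g$. This Jacobian is symmetric, which lets one additional query supply two of its rows.

Put $r=\lfloor n/2\rfloor$ and $Y=B_{4\kappa^2}$, and fix the following objects:

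- a smooth probability density $\rho$ supported in $B_1$;
- a smooth map $\psi:\mathbb R^n\to\mathbb R^n$ supported in $Y$, with $\psi(y)=y$ on $B_{3\kappa^2}$;
- for each index $a$, a partition of $\{1,\dots,n\}\setminus\{a\}$ into consecutive blocks $A_{a,1},\dots,A_{a,r}$ of size one or two.

For $v\in\mathbb R^n$ let $v^\flat=\sum_cv_c\,dy_c$. For $u,v\in\mathbb R^n$ and $a<b$, define the exterior forms

$$K_{\{a\}}(u,v)=-v_a\,(\nabla\rho(u))^\flat,\qquad K_{\{a,b\}}(u,v)=\tfrac12\,v^\flat\wedge\big(\nabla^2\rho(u)(v_be_a-v_ae_b)\big)^\flat.$$

For $\tau\in(0,1]$ let

$$V(z)=\frac{z}{n\omega\max\{\|z\|,\tau\}^n}.$$

The divergence of $V$ is the uniform density on $B_\tau$. We identify an $n$-form with its coefficient of $dy_1\wedge\dots\wedge dy_n$, so each wedge product in (6) is an $n\times n$ determinant.

> **Algorithm 1: Primal Gradient from $r+1$ Dual Queries**
>
> **Input:** a point $x$, a radius $\tau$, one sample.
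>
> 1. Put $\delta=\tau^2$. Draw $y$ uniformly from $Y$ and $u_1,\dots,u_r$ uniformly from $B_1$, independently.
> 2. Query $g$ at $y,\ y+\delta u_1,\dots,y+\delta u_r$. Put $v_l=(g(y+\delta u_l)-g(y))/\delta$.
> 3. For $j=1,\dots,n$ compute
>
> $$G_j=\operatorname{vol}(Y)\,\omega^r\sum_{a=1}^n(-1)^aV_a(g(y)-x)\;d\psi_j(y)\wedge\bigwedge_{l=1}^rK_{A_{a,l}}(u_l,v_l).\tag{6}$$
>
> **Output:** $G=(G_1,\dots,G_n)$.

> **Algorithm 2: Distributed Method**
>
> **Input:** $x^0=0$, $N=\lceil\kappa\ln S\rceil$, $\tau=S^{-1/n}$, $\theta=1-1/\kappa$.
>
> For $t=0,\dots,N-1$:
>
> 1. Each agent runs Algorithm 1 at $x^t$ on $b_t=\lceil T\theta^{N-1-t}/(2\kappa)\rceil$ fresh samples.
> 2. The mean $\bar G^t$ of the $mb_t$ outputs is collected and broadcast along a breadth-first spanning tree.
> 3. Each agent sets $x^{t+1}$ to the projection of $x^t-\bar G^t/\kappa$ onto $B_\kappa$.
>
> **Output:** $x^N$.

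**Theorem 5.** *Let $k>n/2$, $S\ge2$ and $T\ge2N$. Algorithm 2 uses at most $T$ samples per agent, $\lfloor n/2\rfloor+1\le k$ queries per sample and at most $2N\operatorname{diam}(\mathcal G)$ communication rounds. Its output satisfies*

$$\mathbb Ef(x^N)-\min f\le C(n,\kappa)\,\mu R^2\cdot\begin{cases}S^{-1},&n=1,\\ S^{-1}\ln S,&n=2,\\ S^{-2/n},&n\ge3.\end{cases}$$

The theorem follows from the next two lemmas. We write $dg_A=\bigwedge_{a\in A}dg_a$, with the indices in increasing order.

**Lemma 6.** *Let $g$ be the gradient of a smooth function and let $|A|\in\{1,2\}$. For all $y$ and $\delta>0$,*

$$\int K_A\Big(u,\frac{g(y+\delta u)-g(y)}{\delta}\Big)du=\int\rho(u)\,(dg_A)(y+\delta u)\,du.$$

**Lemma 7.** *Let $\mu=R=1$, $\tilde f\in\mathcal F$ and $x\in B_\kappa$. The output of Algorithm 1 satisfies*

$$\|\mathbb EG-\nabla\tilde f(x)\|\le C(n,\kappa)\,\tau,\qquad\mathbb E\|G\|^2\le C(n,\kappa)\,\sigma_\tau^2,$$

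*where $\sigma_\tau^2$ equals $1$ for $n=1$, $\ln(2/\tau)$ for $n=2$, and $\tau^{2-n}$ for $n\ge3$.*

No fixed number of further queries improves the exponent.

**Theorem 8.** *For all $n\ge2$, $k\ge1$ and $S\ge2$,*

$$\mathcal E_k(m,T)\ge c(n,k,\kappa)\,\mu R^2\,\big(S\ln^{k-1}S\big)^{-2/n}.$$

*The logarithm can be dropped for algorithms that choose all query points of a sample before seeing any of its answers.*

Algorithm 2 is of this kind, so for $n\ge3$ its rate is optimal in that class up to a constant.

Now let $k(\varepsilon)$ be the least $k$ such that $\mathcal E_k(m,T)\le\varepsilon$ for some $T$.

**Corollary 9.** *For every $\kappa>1$ and all sufficiently small $\varepsilon$, we have $k(\varepsilon)=\lfloor n/2\rfloor+1$. If $\kappa\ge2$ and $\varepsilon\le c\,\mu R^2\kappa^{-18}$, then, with absolute constants,*

$$k(\varepsilon)=\Theta\big(\min\{n,\ \sqrt\kappa\,\ln(\mu R^2/\varepsilon)\}\big).$$

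### C. Example: Choosing a Common Bundle from Demand Data

A limit on queries per sample arises when the samples are people. Suppose that a consumer of type $\xi$ has utility $-\tilde f(x,\xi)$ for a net trade $x$ in $n$ goods, and that utility is linear in money. At the price vector $-y$, her demand is (2). A planner who must give everyone the same bundle and wants to maximize mean utility faces problem (1).

Suppose the planner knows the joint law of one consumer's demands at every $k$-tuple of prices in $\mathbb R^n$. If $k>n/2$, Lemma 7 with $\tau\to0$ recovers $\nabla f$ on a ball containing the best bundle. If $k\le n/2$, Theorem 1 gives two populations with the same data and different best bundles. Thus one observation per consumer suffices for one good. Exactly two are needed for two or three goods, and exactly three for four or five.

## III. Conclusion

Best responses of sampled functions determine the minimizer of their expectation exactly when each sample can be queried more than $n/2$ times. Above this threshold the minimax rate is $(mT)^{-2/n}$ for $n\ge2$, up to logarithmic factors. The constant in Theorem 5 grows rapidly with $n$, and we have not optimized it or the number of communication rounds. The exact power of the logarithm for adaptive queries remains open, as does the case of non-smooth samples.

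## IV. Appendix

### A. Auxiliary results

The following known facts are used without proof.

**Lemma 10** ([17, Ch. IV]). *For $\lambda>0$, the Gegenbauer polynomial $C_n^\lambda$ has leading coefficient $2^n(\lambda)_n/n!$ and derivative $2\lambda C_{n-1}^{\lambda+1}$. Also $C_n^\lambda(1)=(2\lambda)_n/n!$, and*

$$C_n^\lambda(\cosh\vartheta)=\sum_{j=0}^n\frac{(\lambda)_j(\lambda)_{n-j}}{j!\,(n-j)!}\,e^{(n-2j)\vartheta}.$$

*In particular, $C_n^\lambda(\cosh\vartheta)\le C_n^\lambda(1)e^{n\vartheta}$ for $\vartheta\ge0$.*

**Lemma 11** (Weyl, Selberg, Aomoto; [15], [16]). *Lebesgue measure on $\mathbb S^p$ induces on the eigenvalues a constant multiple of $\prod_{i<j}|x_i-x_j|\,dx$. For $\gamma\ge0$, the integral*

$$\mathsf S_p(\gamma)=\int_{[-1,1]^p}\prod_{i<j}|x_i-x_j|\prod_i(1-x_i^2)^\gamma\,dx$$

*equals*

$$2^{p(2\gamma+1)+p(p-1)/2}\prod_{j=0}^{p-1}\frac{\Gamma(\gamma+1+\frac j2)^2\,\Gamma(\frac{j+3}2)}{\Gamma(2\gamma+2+\frac{p+j-1}2)\,\Gamma(\frac32)}.$$

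*Under the normalized integrand, $\mathbb E\prod_i(\zeta+x_i)$ is the monic multiple of $C_p^{2\gamma+3/2}(\zeta)$.*

**Lemma 12** ([18, §2.2]). *Let a smooth, strongly convex function have condition number $\kappa$ and minimizer $y^*$. After $k$ gradient calls, the fast gradient method started at $0$ returns $y^k$ with $\|y^k-y^*\|^2\le(1+\kappa)e^{-k/\sqrt\kappa}\|y^*\|^2$.*

A convex function is $\mu$-strongly convex and $L$-smooth exactly when its conjugate is $1/L$-strongly convex and $1/\mu$-smooth. Finally, if $f_\pm$ are $\mu$-strongly convex with minimizers $x_\pm^*$, then for every $x$,

$$\big(f_+(x)-\min f_+\big)+\big(f_-(x)-\min f_-\big)\ge\tfrac\mu4\|x_+^*-x_-^*\|^2.\tag{7}$$

### B. Proof of Theorem 1

We first prove the three lemmas.

*Proof of Lemma 2.* After division by $Z_+^sZ_-^t$, both sides of (4) are polynomials in $(s,t)$. We may therefore assume that $s$ and $t$ are positive integers. Write $Z_+^sZ_-^t$ as an $(s+t)$-fold integral and apply (3):

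$$\frac{\mathcal D(Z_+^sZ_-^t)}{Z_+^sZ_-^t}=\mathbb E\det\Big(\sum_{i=1}^sz_iz_i^\top-\sum_{i=1}^tz_i'z_i'^\top\Big).$$

The vectors are independent, with laws $e^{\pm z^\top Xz}\pi_\pm(dz)/Z_\pm$. Thus $\mathbb Ez_iz_i^\top=M_+$ and $-\mathbb Ez_i'z_i'^\top=M_-$.

Let $\mathsf D$ be the symmetric $p$-linear form with $\mathsf D(M,\dots,M)=\det M$, and expand the determinant by multilinearity. A term with a repeated rank-one argument vanishes, because $\det(M+\alpha zz^\top)$ is affine in $\alpha$. There are $\binom pjs^{\underline j}t^{\underline{p-j}}$ terms with distinct arguments of which $j$ come from the first sum. By independence, each has expectation $\mathsf D$ evaluated at $j$ copies of $M_+$ and $p-j$ copies of $M_-$, which is $c_j/\binom pj$. This proves (4).

For the last claim, set $s=0$ and differentiate at $t=0$. ∎

*Proof of Lemma 3.* Apply (4) with Gaussian $\pi_\pm$, chosen so that $Z_\pm=\det(I\mp X)^{-1/2}$. Then $M_\pm=\pm\frac12(I\mp X)^{-1}$. Take $s=t=-2\gamma$ with $\gamma>0$. If $\alpha\sim\mathrm{Beta}(2\gamma,2\gamma)$, then

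$$s^{\underline j}\,t^{\underline{p-j}}=(-1)^p(4\gamma)_p\,\mathbb E\,\alpha^j(1-\alpha)^{p-j}.$$

Put $u=2\alpha-1$. Since $\alpha M_++(1-\alpha)M_-=\frac12(I-X^2)^{-1}(X+uI)$, on $\Omega$ we get

$$\mathcal Dw_\gamma=(-1)^pw_{\gamma-1}Q_\gamma,\qquad Q_\gamma(X)=2^{-p}(4\gamma)_p\,\mathbb E\det(X+uI).$$

By (4), $Q_\gamma(X)$ is a polynomial in $\gamma$ as well as in $X$.

For $\gamma>p$ the function $w_\gamma$ is of class $C^p$ on $\mathbb S^p$. Integration by parts gives

$$\int w_\gamma\,\mathcal D\chi=\int\chi\,w_{\gamma-1}Q_\gamma.$$

Both sides are analytic for $\operatorname{Re}\gamma>1$, so the identity holds at $\gamma=2$. Hence the continuous function $\nu=w_1Q_2/\int w_2$ satisfies (5).

For $\gamma=2$, the density of $u$ is $\frac{35}{32}(1-u^2)^3\le2(1-u^2)$. Treating $-u$ as one more eigenvalue, we obtain

$$\|\nu\|_1\le2^{1-p}(8)_p\,\frac{\mathsf S_{p+1}(1)}{\mathsf S_p(2)}.$$

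The products in Lemma 11 telescope, and Stirling's formula gives

$$\frac{\mathsf S_{p+1}(1)}{\mathsf S_p(2)}=\frac{2^{3-p}\,\Gamma(\frac52)^2\,\Gamma(\frac{p+3}2)\,\Gamma(p+\frac92)\,\Gamma(p+5)}{\Gamma(\frac32)\,\Gamma(\frac{p+5}2)^2\,\Gamma(\frac{p+8}2)\,\Gamma(\frac{p+9}2)\,\Gamma(\frac{p+10}2)}\le C\,2^pp^{-13/2}.$$

It remains to use $(8)_p\le Cp^8(p-1)!$. ∎

*Proof of Lemma 4.* First fix $z^1,\dots,z^k$, and let $E=\{U\in\mathbb S^p:Uz^j=0\text{ for all }j\}$. Every $\Theta\in E^\perp$ has the form $\sum_j(v^jz^{j\top}+z^jv^{j\top})$, so its rank is at most $2k<p$. By (3) and (5), the Fourier transform of $\nu$ vanishes on $E^\perp$.

This restriction is the Fourier transform of the continuous, compactly supported function $X\mapsto\int_E\nu(X+U)\,dU$ on $E^\perp$. Therefore $\nu$ has zero integral over every translate of $E$.

Now let the strategy be adaptive, with transcript $\mathcal T(X)$. Draw $X$ from the standard Gaussian density $\mathfrak g$ on $\mathbb S^p$. Given the first $j$ answers, the law of $X$ is $\mathfrak g$ restricted to the affine space consistent with them, and normalized. This follows by induction: under that conditioning the next query is fixed, and its answer is linear in $X$.

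By the first part, $\mathbb E[\nu(X)/\mathfrak g(X)\mid\mathcal T]=0$. Thus $\int\Phi(\mathcal T(X))\,\nu(X)\,dX=0$ for every bounded measurable $\Phi$. ∎

*Proof of Theorem 1.* We may assume $n=2k$. In higher dimension, add the fixed function $\frac\mu2\|\cdot\|^2$ in the remaining coordinates. Put

$$p=n+1,\qquad\eta=\frac1n,\qquad\zeta=1+\frac{2+\eta}{\kappa-1}.$$

By scaling, we may take $\mu=1/(\zeta+1+\eta)$, $L=1/(\zeta-1)=\kappa\mu$ and $R=4\kappa^2$.

**Step 1: the family of functions.** For $X=\begin{pmatrix}X'&a\\a^\top&X_{pp}\end{pmatrix}\in\Omega$ and $z=(y,1)$, let

$$\phi_X(y)=\tfrac\zeta2\|y\|^2+\tfrac\eta2\max\{y_1,0\}^2+\tfrac12z^\top Xz,\qquad h_X=\phi_X^*.$$

The function $\phi_X$ is $(\zeta-1)$-strongly convex and $(\zeta+1+\eta)$-smooth. So $h_X$ is $\mu$-strongly convex and $L$-smooth. Its minimizer is $\nabla\phi_X(0)=a\in B_1$.

Let $H_-=\zeta I+X'$, $H_+=H_-+\eta e_1e_1^\top$ and $x_\pm=\pm2\kappa e_1$. The eigenvalues of $H_\pm^{-1}$ lie in $[\mu,L]$. Hence the points $y_\pm=H_\pm^{-1}(x_\pm-a)$ satisfy $\pm\langle e_1,y_\pm\rangle\ge2\kappa\mu-L>0$. It follows that $\nabla\phi_X(y_\pm)=x_\pm$ and

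$$h_X(x_\pm)=\tfrac12(x_\pm-a)^\top H_\pm^{-1}(x_\pm-a)-\tfrac12X_{pp}.$$

The right-hand side is smooth in $X$ near $\overline\Omega$.

**Step 2: applying $\mathcal D$.** Fix a sign, and write $H,x$ for $H_\pm,x_\pm$. The matrix $H-X'$ does not depend on $X$. So Lemma 2 applies to

$$Z_-(X)=\int_{\mathbb R^n}e^{2\langle x,y\rangle-y^\top(H-X')y-z^\top Xz}\,dy=\pi^{n/2}(\det H)^{-1/2}e^{2h_X(x)}.$$

Under the normalized integrand, $y$ has covariance $(2H)^{-1}$. Since $z=(y,1)$, the Schur complement formula gives

$$\det M_-=(-1)^p\det\mathbb Ezz^\top=\frac{(-1)^p\,2^{-n}}{\det H}.$$

Every monomial of $\mathcal D$ differentiates an entry of the last row of $X$, so $\mathcal D\ln\det H=0$. Therefore

$$\mathcal D\,h_X(x_\pm)=-\frac{2^{-p}\,n!}{\det H_\pm}.$$

Also $\det H_-/\det H_+=1-\eta\,e_1^\top H_+^{-1}e_1\le1-\eta\mu$. By (5) and Jensen's inequality,

$$\int\big(h_X(x_+)-h_X(x_-)\big)\nu\,dX\ \ge\ \frac{2^{-p}\,n!\,\eta\mu}{\mathbb E_w\det(\zeta I+X')}.\tag{8}$$

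**Step 3: the denominator.** The derivative of $\det(\zeta I+X)$ in $\zeta$ is the sum of its $p$ principal minors of order $n$, and these have equal means. By Lemmas 10 and 11, $\mathbb E_w\det(\zeta I+X')$ is therefore the monic multiple of $C_n^{13/2}(\zeta)$. Writing $\zeta=\cosh\vartheta$ with $\vartheta>0$, we get

$$\mathbb E_w\det(\zeta I+X')\le\frac{(13)_n}{(13/2)_n}2^{-n}e^{n\vartheta}\le Cp^{13/2}2^{-n}e^{n\vartheta}.$$

For $\vartheta_0=\ln(1/q)$ we have $\cosh\vartheta_0=1+2/(\kappa-1)$. Hence $\sinh^2(\vartheta/2)=(1+\eta/2)\sinh^2(\vartheta_0/2)$. Since $(\ln\sinh)'\ge1$, this gives $e^\vartheta\le(1+\eta/2)/q$, and so $e^{n\vartheta}\le2q^{-n}$.

Let $h_\pm=\mathbb E_{P_\pm}h_X$ and $\Delta=h_+-h_-$. From (8) and the bound on $\|\nu\|_1$,

$$\Delta(x_+)-\Delta(x_-)\ge c\,\mu\,p^{-9}q^n.$$

By the mean value theorem, some $x_0\in[x_-,x_+]$ satisfies $\|\nabla\Delta(x_0)\|\ge c\,\mu\,p^{-9}q^n/\kappa$.

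**Step 4: the two problems.** Put $b=\nabla h_+(x_0)$ and $\tilde f(x,X)=h_X(x)-\langle b,x\rangle$. We have $\|b\|\le L(2\kappa+1)$. The minimizer $\nabla\phi_X(b)$ of $\tilde f(\cdot,X)$ thus has norm at most $1+\|b\|/\mu\le R$, and $\tilde f(\cdot,X)\in\mathcal F$.

Let all agents sample from $P_+$, or let all sample from $P_-$. Call the resulting objectives $f_\pm$. Then $x_+^*=x_0$, and

$$\|x_+^*-x_-^*\|\ge\frac{\|\nabla f_-(x_0)\|}{L}=\frac{\|\nabla\Delta(x_0)\|}{L}\ge\frac{c\,q^n}{p^9\kappa^2}.$$

The conjugate of $\tilde f(\cdot,X)$ is $\phi_X(\cdot+b)$. Its value and gradient at $y$ depend on $X$ only through the single product $Xz$ with $z=(y+b,1)$.

Change the laws of the $S$ samples from $P_+$ to $P_-$ one at a time. Given the other samples and the random bits, the algorithm acts on the changed sample as a deterministic adaptive strategy with at most $k$ products. By Lemma 4, the law of $\hat x$ never changes. By (7), the expected error on one of the two problems is at least $c\,\mu\,q^{2n}p^{-18}\kappa^{-4}$. Since $R^2=16\kappa^4$ and $n=2k$, this is the claimed bound. ∎

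### C. Proof of Theorem 5

In this subsection $\mu=R=1$, and constants may depend on $n$ and $\kappa$.

*Proof of Lemma 6.* Put $v(u)=(g(y+\delta u)-g(y))/\delta$. Its Jacobian is the Jacobian of $g$ at $y+\delta u$. For $|A|=1$ the claim is one integration by parts.

For $A=\{a,b\}$, note that $v=\nabla\phi$ for a smooth $\phi$. Expanding the derivatives gives

$$\partial_a\partial_d(v_bv_c)+\partial_b\partial_c(v_av_d)-\partial_a\partial_c(v_bv_d)-\partial_b\partial_d(v_av_c)=2(\phi_{ac}\phi_{bd}-\phi_{ad}\phi_{bc}),$$

because the third derivatives and the terms $\phi_{ab}\phi_{cd}$ cancel. For $c<d$, the right-hand side is twice the coefficient of $dy_c\wedge dy_d$ in $(dg_A)(y+\delta u)$.

Multiply by $\rho/2$ and integrate by parts twice. The integrand on the left becomes

$$\tfrac12\big[v_c(v_b\rho_{ad}-v_a\rho_{bd})-v_d(v_b\rho_{ac}-v_a\rho_{bc})\big].$$

This is the corresponding coefficient of $K_A(u,v)$. ∎

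*Proof of Lemma 7.* The map $g$ is $1$-Lipschitz and $1/\kappa$-strongly monotone, and $\|g(0)\|\le1$. We may assume that it is smooth. Indeed, mollify $\varphi$ and add a linear function to restore $g(0)$. The resulting gradients have the same three properties and converge uniformly to $g$. Their inverses converge too. For fixed $\tau$, expression (6) is bounded and continuous in the answers, so both estimates pass to the limit.

Put $y_x=g^{-1}(x)=\nabla\tilde f(x)$. Then $\|y_x\|\le2\kappa^2$ and $\|g(y)-x\|\ge\|y-y_x\|/\kappa$. The Lipschitz functions $W_a(y)=V_a(g(y)-x)$ therefore satisfy, almost everywhere,

$$|W_a(y)|\le C\max\{\|y-y_x\|,\tau\}^{1-n},\qquad\|\nabla W_a(y)\|\le C\max\{\|y-y_x\|,\tau\}^{-n}.\tag{9}$$

Since $\|v_l\|\le1$, all other factors in (6) are bounded. Integrating the square of the first bound over $Y$ gives $\mathbb E\|G\|^2\le C\sigma_\tau^2$.

For the mean, fix $j$. For $s_1,\dots,s_r\in B_\delta$ define

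$$J(s_1,\dots,s_r)=\sum_a(-1)^a\int W_a\,d\psi_j\wedge\bigwedge_{l=1}^r(dg_{A_{a,l}})(\cdot+s_l).$$

The $u_l$ are independent given $y$, so Lemma 6 yields

$$\mathbb EG_j=\int J(\delta u_1,\dots,\delta u_r)\prod_l\rho(u_l)\,du_l.\tag{10}$$

We first compute $J(0)$. The form $\Xi=\sum_a(-1)^{a-1}W_a\,dg_{\{1,\dots,n\}\setminus\{a\}}$ satisfies

$$d\Xi=(\operatorname{div}V)(g-x)\,dg_1\wedge\dots\wedge dg_n.$$

On the support of $d\Xi$ we have $\|y-y_x\|\le\kappa\tau$, and hence $\psi(y)=y$. Stokes' theorem and the substitution $z=g(y)$ give

$$J(0)=-\int d\psi_j\wedge\Xi=\int\psi_j\,d\Xi=\frac1{\omega\tau^n}\int_{B_\tau(x)}\partial_j\tilde f(z)\,dz.$$

This differs from $\partial_j\tilde f(x)$ by at most $\kappa\tau$.

To compare $J(s)$ with $J(0)$, shift the $n-1$ functions $g_b$ in each summand one at a time. Each change has the form $\pm\int W_a\,de\wedge d\psi_j\wedge\Upsilon$. Here $e=g_b(\cdot+s_l)-g_b$ satisfies $|e|\le\delta$, and $\Upsilon$ is a product of $n-2$ differentials of $1$-Lipschitz functions. The form $d\psi_j\wedge\Upsilon$ is closed and compactly supported. By Stokes' theorem, Hadamard's inequality and (9), the absolute value of the change is

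$$\Big|\int e\,dW_a\wedge d\psi_j\wedge\Upsilon\Big|\le C\delta\int_Y\|\nabla W_a\|\le C\tau^2\ln(2/\tau)\le C\tau.$$

Together with (10), this bounds the bias. ∎

*Proof of Theorem 5.* Each agent uses $\sum_tb_t\le N+T/2\le T$ samples. Each iteration takes at most $2\operatorname{diam}(\mathcal G)$ rounds.

The minimizer of $f$ satisfies $\|x^*\|\le\|\nabla f(0)\|\le\kappa$. The map $x\mapsto x-\nabla f(x)/\kappa$ fixes $x^*$ and is $\theta$-Lipschitz, and the projection is nonexpansive. Given $x^t$, the $mb_t$ estimates are independent. Put $d_t=(\mathbb E\|x^t-x^*\|^2)^{1/2}$. By Lemma 7,

$$d_{t+1}\le\theta d_t+\frac1\kappa\big(\mathbb E\|\bar G^t-\nabla f(x^t)\|^2\big)^{1/2}\le\theta d_t+C\tau+\frac{C\sigma_\tau}{\sqrt{mb_t}}.\tag{11}$$

We have $\theta^N\le1/S$ and $mb_t\ge S\theta^{N-1-t}/(2\kappa)$. Unrolling (11) gives

$$d_N\le\frac\kappa S+C\tau+\frac{C\sigma_\tau}{\sqrt S}\sum_{j\ge0}\theta^{j/2}.$$

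Finally, $\mathbb Ef(x^N)-\min f\le\kappa d_N^2/2$. Substituting $\tau=S^{-1/n}$ gives the three rates. ∎

### D. Proof of Theorem 8

Take $\mu=R=1$. We hide the difference between two problems inside a small random ball.

**Step 1: construction.** Fix a smooth function $\beta$ that equals one on $B_{1/2}$ and is supported in the interior of $B_1$. Fix an integer $J\ge1$ and a number $\eta\in(0,1/4]$. Let $u_0,\dots,u_{J-1}$ be independent and uniform in $B_1$. Let $u_J=\pm e_1$, where the sign labels the problem. Put

$$s_l=4^{-l},\qquad c_0=0,\qquad c_{l+1}=c_l+\eta s_lu_l,\qquad U_l=B_{s_l}(c_l).$$

Then $U_{l+1}\subset B_{s_l/2}(c_l)$. With $\lambda=(1+1/\kappa)/2$, the sampled conjugate is

$$\varphi(y)=\frac\lambda2\Big[\|y\|^2+\sum_{l=0}^J\beta\Big(\frac{y-c_l}{s_l}\Big)\big(\|y-c_{l+1}\|^2-\|y-c_l\|^2\big)\Big].$$

The $l$-th summand is a cutoff times an affine function. Its Hessian has norm at most $C(n)\eta$ and vanishes outside the annulus $s_l/2<\|y-c_l\|<s_l$. These annuli are disjoint. Hence a small $\eta=\eta(n,\kappa)$ ensures $I/\kappa\preceq\nabla^2\varphi\preceq I$.

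On $U_{J+1}$ the sum telescopes, and $\varphi(y)=\frac\lambda2\|y-c_{J+1}\|^2$. Consequently $\|\nabla\varphi(0)\|\le\|c_{J+1}\|\le1$, so $\tilde f=\varphi^*\in\mathcal F$. Moreover, $\nabla\tilde f(x)=c_{J+1}+x/\lambda$ whenever $\|x\|\le\lambda s_J/4$. Give all agents this law. Since $\mathbb Ec_{J+1}=\pm\eta s_Je_1$, the two problems have minimizers

$$x_\pm^*=\mp\lambda\eta s_Je_1.$$

For equal $u_0,\dots,u_{J-1}$, the two conjugates coincide outside $U_J$.

**Step 2: the chance of querying $U_J$.** Put $C_0=(4/\eta)^n$. For every fixed $y$, every $l<J$ and $l\le l'\le J$,

$$\mathbb P(y\in U_{l'}\mid u_0,\dots,u_l)\le C_0\,(s_{l'}/s_l)^n.\tag{12}$$

For $l'\le l+1$ the right-hand side is at least one. Otherwise $c_{l'}$ contains the independent summand $\eta s_{l+1}u_{l+1}$. Its conditional density is then at most $1/(\omega\eta^ns_{l+1}^n)$, which gives (12).

Consider a deterministic adaptive strategy acting on one sample. Let $\ell_j$ be the largest $l\le J$ such that one of its first $j$ queries lies in $U_l$, and put $\ell_j=0$ if there is none.

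For $l_1\le\dots\le l_j<J$, the event $\{\ell_1=l_1,\dots,\ell_j=l_j\}$ is determined by $u_0,\dots,u_{l_j}$. On this event, so is the next query. Indeed, these variables determine the balls $U_0,\dots,U_{l_j+1}$ and all answers outside $U_{l_j+1}$.

Apply (12) successively. The ratios telescope, so the probability of following a given sequence $l_1\le\dots\le l_{j-1}<J$ and then querying $U_J$ is at most $C_0^js_J^n$. There are at most $J^{j-1}$ such sequences. Hence

$$\mathbb P(\text{some query lies in }U_J)\le kC_0^kJ^{k-1}4^{-nJ}.\tag{13}$$

If the $k$ points are fixed in advance, (12) gives the bound $kC_04^{-nJ}$ instead.

**Step 3: coupling.** Let $J$ be the least positive integer for which the right-hand side of (13) is at most $1/(2S)$. Then $J\le C(n,k,\kappa)\ln S$, and minimality gives

$$s_J\ge c(n,k,\kappa)\,(S\ln^{k-1}S)^{-1/n}.$$

Run the algorithm on both problems with the same random bits and the same $u_0,\dots,u_{J-1}$ for each sample. In the first run, apply (13) to each sample, conditionally on the other samples and the bits. By the union bound, with probability at least $1/2$ no sample is queried in its own ball $U_J$. On this event the two outputs coincide.

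By (7), the expected error on one of the problems is at least $\|x_+^*-x_-^*\|^2/16=\lambda^2\eta^2s_J^2/4$. For points chosen in advance, the same argument gives $s_J\ge c(n,k,\kappa)S^{-1/n}$. ∎

### E. Proof of Corollary 9

The first statement and the bound $k(\varepsilon)\le\lfloor n/2\rfloor+1$ follow from Theorems 1 and 5. For the rest, take $\mu=R=1$ and $\Lambda=\ln(1/\varepsilon)$. Let $c_1\le1$ be the constant of Theorem 1, and assume $\kappa\ge2$ and $\varepsilon\le c_1^2\kappa^{-18}$.

For the upper bound, replace Algorithm 1 by $k$ steps of the fast gradient method on $y\mapsto\varphi(y,\xi)-\langle x,y\rangle$. The minimizer of this function is $\nabla\tilde f(x,\xi)\in B_{2\kappa^2}$. By Lemma 12, the output is bounded and its squared bias is at most $8\kappa^5e^{-k/\sqrt\kappa}$. The first inequality in (11) then gives

$$\limsup_{T\to\infty}\mathcal E_k(m,T)\le4\kappa^6e^{-k/\sqrt\kappa}.$$

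Hence $k(\varepsilon)\le C\sqrt\kappa\,\Lambda$.

For the lower bound, suppose that $k=k(\varepsilon)\le n/2$, and put $s=k/\sqrt\kappa$. For $\kappa\ge2$ we have $\ln(1/q)\le4/\sqrt\kappa$. Theorem 1 therefore implies

$$\Lambda\le\ln(1/c_1)+17\ln\kappa+18\ln s+16s\le\tfrac{17}{18}\Lambda+34s.$$

Thus either $k(\varepsilon)>n/2$ or $k(\varepsilon)\ge\sqrt\kappa\,\Lambda/612$. ∎
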